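# Asymptotic Regret Ratios of Rollout Algorithms for the Dynamic and Stochastic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A rollout algorithm is never worse than its base policy, but little is known about the size of the improvement in stochastic problems. We determine it asymptotically for the dynamic knapsack problem with $n$ independent and identically distributed items, finitely many integer weight vectors and any fixed number of binding constraints. The base policy is a greedy rule whose fixed threshold is calibrated to the capacity; its regret is of order $\sqrt n$. If the mass of items within $u$ of the threshold scales as $u^\beta$, we prove that one rollout multiplies the regret by $\beta/(\beta+1)+o(1)$. If the profit densities are positive and analytic at the threshold, we prove that every further level of nested rollout halves the regret again, down to a polylogarithmic term. In that case about $\frac12\log_2 n$ levels are necessary and sufficient for polylogarithmic regret, whereas a single damped rollout attains it.

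**Keywords** Rollout algorithms · Policy iteration · Dynamic and stochastic knapsack problem · Regret

## 1 Introduction

A rollout algorithm takes each decision of a dynamic program as if a given heuristic, the base policy, were to be followed afterwards. The result can serve as a base policy in its turn. This gives nested rollout algorithms, which are the successive steps of policy iteration.

Rollout was developed for games in [1] and for combinatorial optimization in [2]. Its applications include stochastic scheduling [3] and vehicle routing [4], and nested versions were used in [5]. Bertazzi [6] asked how the performance of a rollout algorithm can be deduced from that of its base policy. For the deterministic 0-1 knapsack problem, he proved that rollout raises the worst-case ratios of greedy rules from $0$ to $1/2$ and from $1/2$ to $2/3$. Mastin and Jaillet [7] gave an average-case analysis. In both papers, the guaranteed gain comes from the first decision of the rollout algorithm. Bounds for general dynamic programs, in terms of curvatures or of errors in the value function, are given in [8] and [9]. The usual explanation for the success of rollout is that it is a step of Newton's method, which converges superlinearly near the solution [10, 11].

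These results leave two questions open for the large stochastic problems on which rollout is mostly used. Call regret the expected profit lost with respect to an optimal policy. First, what fraction of the regret of the base policy does a complete rollout remove, and on what does this fraction depend? Second, how many levels of nesting are needed to come close to the optimum?

We answer both for the dynamic and stochastic knapsack problem [12], whose multidimensional form is a basic model of network revenue management [13]. The items are independent and identically distributed, their weights take finitely many integer values, and all constraints are binding. The base policy is a greedy rule with a fixed threshold calibrated to the capacity, and its expected profits are evaluated exactly. The precise assumptions are in Sect. 2. As the number $n$ of items grows, we obtain the following.

- If, for each weight, the mass of items within $u$ of the threshold on either side is asymptotically a constant times $u^\beta$, one rollout multiplies the regret by $\beta/(\beta+1)+o(1)$.
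- If the profit densities are positive and analytic at the threshold, then $k$ nested rollouts multiply the regret by $(1+o(1))2^{-k}$, uniformly for $k\le\frac12\log_2n-8\log_2\log n$. The factor does not depend on the distribution, the weights or the number of constraints. This applies in particular to the greedy rule with the best fixed threshold.
- Under the same smoothness assumption, one rollout that applies only a small part of the recommended correction has regret $O(\log^3n)$.

Thus, in the smooth case, convergence is exactly linear over the whole range of polynomial regrets, and no fixed depth of nesting improves the order $\sqrt n$.

The order $\sqrt n$ for fixed thresholds is classical [13]. Policies based on reoptimization attain logarithmic regret under density assumptions [14, 15], and the role of the exponent $\beta$ in the attainable regret was identified in [16]. We do not improve these rates; our results concern what rollout achieves. The closest analogue of our factor $1/2$ is the linear convergence of Newton's method at a double root, established for critical algebraic Riccati equations in [17]. That result is about the limit $k\to\infty$ for a fixed quadratic equation. Here policy iteration terminates for each $n$, and the linear phase appears as $n$ grows. Damping a policy improvement step is in the spirit of [18].

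Section 2 presents the problem and analyzes the base policy. Section 3 defines the rollout algorithms and gives two tools. Sections 4 and 5 answer the first and the second question, respectively.

## 2 The Dynamic and Stochastic Knapsack Problem

A knapsack has capacity $b\in\mathbb Z_+^d$, and $n$ items arrive one at a time. Each item has a bounded positive profit $p$ and a weight $w$ in a finite set $\mathcal W\subset\mathbb Z^d_+\setminus\{0\}$ that generates the group $\mathbb Z^d$. The pairs $(p,w)$ are independent, with a common known distribution that does not depend on $n$. Each item is observed on arrival and is irrevocably accepted or rejected. The total accepted weight cannot exceed $b$.

In state $(t,x)$, $t$ items are still to come and the residual capacity is $x$. Let $V^\pi(t,x)$ be the expected future profit of a Markov policy $\pi$, and let $V^*(t,x)$ be the optimal one. The regret of $\pi$ is
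$$\operatorname{Reg}(\pi)=V^*(n,b)-V^\pi(n,b).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. Logarithms without a base are natural.

**The Greedy Algorithm** Let $\tau\in\mathbb R^d$ be a threshold vector, and let $\bar w$ be the componentwise maximum of $\mathcal W$. While $x\ge\bar w$, an item is accepted if and only if $p>\tau\cdot w$. Once $x\ge\bar w$ fails, all items are rejected. We denote this policy by $\pi_0$. For $d=1$, it is the on-line form of the greedy rule based on $p/w$.

We call $s=p-\tau\cdot w$ the margin of an item. Let $Y=w\mathbf 1\{s>0\}$ and
$$q_v=\mathbb P(Y=v)\quad(v\in\mathcal W\cup\{0\}),\qquad \mu=\mathbb EY,\qquad h=\mathbb Es^+ .$$
For $w\in\mathcal W$, let
$$F_w(u)=q_w-\mathbb P(\text{the weight is }w\text{ and }s>u).$$

**Assumptions** We fix $\tau^\circ\in(0,\infty)^d$. We assume that there are $\beta>0$ and $c_w>0$ such that, for $\tau=\tau^\circ$ and all $w\in\mathcal W$,
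$$F_w(u)=(c_w+o(1))\operatorname{sgn}(u)|u|^\beta\qquad(u\to0).\tag{1}$$
The *smooth case* is the case in which $\beta=1$ and every $F_w$ is real analytic near $0$. It includes uniform, truncated normal and truncated exponential profits, when each $\tau^\circ\cdot w$ is interior to the corresponding support.

In general we take $\tau=\tau^\circ$. In the smooth case, we also allow $\tau=\tau_n\to\tau^\circ$. Then $q_v,\mu,h,F_w$ refer to $\tau_n$, and the functions $F_w$ are analytic and bounded on a fixed complex disc.

Every policy earns at most $th+\tau\cdot x$ from state $(t,x)$. We measure its *loss* from this bound:
$$L^\pi(t,x)=th+\tau\cdot x-V^\pi(t,x),\qquad 0\le L^\pi(t,x)\le C(t+|x|).$$
We write $L_0$ for the loss of $\pi_0$ and $L^*$ for the optimal loss.

The following objects are always computed at $\tau^\circ$. By (1), all $q_v$ are positive, so the covariance matrix $\Sigma$ of $Y$ is positive definite. So is $B=\sum_wc_www^T$. For $Z\sim\mathcal N(0,\Sigma)$, define
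$$g(y)=\tau\cdot y+(h+\tau\cdot\mu)\max\Big\{0,\max_i\frac{-y_i}{\mu_i}\Big\},\qquad \omega(z)=\mathbb Eg(z-Z).$$

**Lemma 2.1**

(i) *The function $\omega$ has a unique minimizer $z^*$. The matrix $A=\nabla^2\omega(z^*)$ is positive definite, and $\omega^*:=\omega(z^*)=\operatorname{tr}(\Sigma A)>0$.*

(ii) *For $t\ge1$, $L_0(t,x)\le C(\sqrt t+|x-t\mu|)$. If $t\to\infty$, $\tau\to\tau^\circ$ and $(x-t\mu)/\sqrt t\to z$, then $L_0(t,x)/\sqrt t\to\omega(z)$.*

*Proof* (i) The function $g$ is convex and positively homogeneous. If $u$ is the maximum in its definition, then $g(y)=hu+\tau\cdot(y+u\mu)$ and $y+u\mu\ge0$. Hence $g$ vanishes only at $0$, and $g(y)\ge c|y|$. Its distributional second derivative in any direction is therefore a nonzero nonnegative measure. It follows that $\omega$ is coercive and has a positive definite Hessian everywhere.

The function $\mathbb Eg(z-\sqrt tZ)=\sqrt t\,\omega(z/\sqrt t)$ solves the heat equation with covariance $\Sigma$. This gives $\omega-z\cdot\nabla\omega=\operatorname{tr}(\Sigma\nabla^2\omega)$, which we evaluate at $z^*$.

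(ii) Let $S_j$ be a random walk with steps distributed as $Y$. Let $T_i$ be the first $j\ge0$ with $x_i-S_{j,i}<\bar w_i$, and let $T=\min_iT_i$. By Wald's identity, $\pi_0$ earns $(h+\tau\cdot\mu)\mathbb E\min\{T,t\}$. Thus
$$L_0(t,x)=\tau\cdot(x-t\mu)+(h+\tau\cdot\mu)\,\mathbb E\max\{0,\max_i(t-T_i)\}.$$
Since $S_{T_i,i}=x_i+O(1)$, Wald's second identity gives $\mathbb E(T_i-x_i/\mu_i)^2\le C(x_i+1)$. This proves the bound.

In the stated limit, it also shows that $(t-T_i)/\sqrt t$ is bounded in mean square. By Kolmogorov's maximal inequality, $S_{T_i,i}-\mu_iT_i$ then differs from $S_{t,i}-\mu_it$ by $o(\sqrt t)$ in probability. By the central limit theorem, the variables $(t-T_i)/\sqrt t$ converge jointly in law to $(Z_i-z_i)/\mu_i$. Uniform integrability gives the claim. □

We say that the Greedy Algorithm is *calibrated* if
$$(b-n\mu)/\sqrt n\to z^*\qquad(n\to\infty).\tag{2}$$
This is the square-root safety margin familiar from the newsvendor problem. In the smooth case, it holds automatically when the threshold is optimized.

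**Lemma 2.2** *In the smooth case, let $b=n\mu(\tau^\circ)+O(\sqrt n)$. If the expected profit of the Greedy Algorithm with threshold $\tau_n$ is within $o(\sqrt n)$ of its supremum over all thresholds, then $\tau_n\to\tau^\circ$ and (2) holds.*

*Proof* Let $J(\tau)$ be this expected profit, and let $\bar V(\tau)=nh(\tau)+\tau\cdot b$. We have $\nabla h=-\mu$ near $\tau^\circ$, and the Jacobian of $\mu$ at $\tau^\circ$ is $-B$. Put $z_n=(b-n\mu(\tau^\circ))/\sqrt n$. For $\tau=\tau^\circ+a/\sqrt n$ with $a$ bounded,
$$\bar V(\tau)=\bar V(\tau^\circ)+O(1),\qquad (b-n\mu(\tau))/\sqrt n=z_n+Ba+o(1).$$
By Lemma 2.1,
$$\bar V(\tau^\circ)-J(\tau)=\sqrt n\,\omega(z_n+Ba)+o(\sqrt n).$$
The choice $a=B^{-1}(z^*-z_n)$ is available and $z^*$ is the unique minimizer. It therefore suffices to show that $\bar V(\tau^\circ)-J(\tau)=O(\sqrt n)$ forces $\tau-\tau^\circ=O(n^{-1/2})$.

For any $\tau$, let $\bar t=\mathbb E\min\{T,n\}$. Then $J(\tau)\le\bar t\,(h(\tau^\circ)+\tau^\circ\cdot\mu(\tau))$, so
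$$\bar V(\tau^\circ)-J(\tau)\ge h(\tau^\circ)(n-\bar t)+\tau^\circ\cdot(b-\bar t\mu(\tau)).$$
Both $n-\bar t$ and the expected unused capacity $b-\bar t\mu(\tau)$ are nonnegative. Hence both are $O(\sqrt n)$, and $\mu(\tau)-\mu(\tau^\circ)=O(n^{-1/2})$. Finally, with $u_w=(\tau-\tau^\circ)\cdot w$ and $F_w$ taken at $\tau^\circ$,
$$(\tau-\tau^\circ)\cdot(\mu(\tau^\circ)-\mu(\tau))=\sum_wu_wF_w(u_w)\ge c|\tau-\tau^\circ|\min\{1,|\tau-\tau^\circ|\}.$$
This gives the required bound. □

## 3 Rollout Algorithms for the Dynamic and Stochastic Knapsack Problem

The rollout algorithm with Markov base policy $\pi$ acts as follows in each state $(t,x)$ with $t\ge1$.

**Algorithm $R(\pi)$**

1. Observe the item $(p,w)$.
2. If $w\le x$ and $p>V^\pi(t-1,x)-V^\pi(t-1,x-w)$, accept it and move to $(t-1,x-w)$.
3. Otherwise, reject it and move to $(t-1,x)$.

The nested rollout algorithms are $\pi_{k+1}=R(\pi_k)$, and $L_k$ denotes the loss of $\pi_k$. The policy improvement property [19] states that $V^{R(\pi)}\ge V^\pi$ in every state. Hence
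$$0\le L_{k+1}\le L_k.\tag{3}$$

The *damped rollout algorithm* with steps $\lambda_t\in(0,1]$ replaces the inequality on $p$ in Step 2 by
$$p>(1-\lambda_t)\,\tau\cdot w+\lambda_t\big(V^{\pi_0}(t-1,x)-V^{\pi_0}(t-1,x-w)\big).$$
It needs the same evaluations of the base policy as $\pi_1$.

For a function $f$ of the state and a vector $\delta=(\delta_w)_{w\in\mathcal W}$, which may depend on the state, define
$$Pf(t,x)=\sum_vq_vf(t-1,x-v),\qquad D_wf(t,x)=f(t-1,x-w)-f(t-1,x),$$
$$P_\delta f=Pf-\sum_wF_w(\delta_w)D_wf,\qquad \ell_w(u)=\int_0^us\,dF_w(s),\qquad\ell(\delta)=\sum_w\ell_w(\delta_w).$$
Suppose that, in a state with $x\ge\bar w$, a policy $\pi$ accepts exactly the items with $s>\delta_w$. Its transition operator there is $P_\delta$, its mean consumption is $\mu-\sum_wwF_w(\delta_w)$, and its mean accepted margin is $h-\ell(\delta)$. Therefore, in that state,
$$L^\pi=\ell(\delta)+P_\delta L^\pi.\tag{4}$$
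We have $\delta=0$ for $\pi_0$, $\delta=DL_k$ for $\pi_{k+1}$, and $\delta=\lambda_tDL_0$ for the damped algorithm.

Our first tool shows that $L_0$ is exponentially close to an analytic function. Let
$$\Omega=\{(\zeta,\sigma)\in\mathbb C^d\times\mathbb C:\ |\zeta-z^*|<1,\ |\sigma-1|<1/4\}.$$

**Lemma 3.1** *For large integers $m$, there are uniformly bounded holomorphic functions $G_m$ on $\Omega$, real at real points, such that*
$$L_0(t,x)=\sqrt m\,G_m\Big(\frac{x-t\mu}{\sqrt m},\frac tm\Big)+O(e^{-cm})$$
*whenever the argument lies in $\Omega$. As $m\to\infty$ and $\tau\to\tau^\circ$, they converge locally uniformly, with all derivatives, to a function equal to $\sqrt\sigma\,\omega(\zeta/\sqrt\sigma)$ at real points.*

*Proof* Let $t_1=\lfloor m/2\rfloor$. By Hoeffding's inequality, $x-S_{t-t_1}\ge\bar w$ except with probability $O(e^{-cm})$. Since $L_0=PL_0$ while $x\ge\bar w$,
$$L_0(t,x)=\sum_{0\le x'\le2m\mu}\mathbb P(S_{t-t_1}=x-x')L_0(t_1,x')+O(e^{-cm}).$$
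Near $0$, let $\psi(\theta)=\log\mathbb Ee^{i\theta\cdot(Y-\mu)}$. Take a smooth even cutoff $\chi$ that equals $1$ near $0$. Choose its support so small that $\operatorname{Re}(e^{i\phi}\psi(\theta))\le-c|\theta|^2$ on it for all $|\phi|\le\pi/4$. With $\zeta'=(x'-t_1\mu)/\sqrt m$, set
$$K_m(\zeta,\sigma)=(2\pi)^{-d}\int_{\mathbb R^d}\chi(\theta/\sqrt m)\exp\big((m\sigma-t_1)\psi(\theta/\sqrt m)-i\theta\cdot\zeta\big)\,d\theta,$$
$$G_m(\zeta,\sigma)=m^{-(d+1)/2}\sum_{0\le x'\le2m\mu}K_m(\zeta-\zeta',\sigma)L_0(t_1,x').$$
The support of $Y$ contains $0$ and generates $\mathbb Z^d$. Hence $|\mathbb Ee^{i\theta\cdot Y}|\le1-c$ on the part of $[-\pi,\pi]^d$ where $\chi\ne1$. Fourier inversion now gives the stated approximation.

For $|\operatorname{Im}\zeta|<1$ and $|\sigma-1|<1/4$, remove the factor $e^{-i\theta\cdot\operatorname{Re}\zeta}$ from the integrand of $K_m$. What remains is bounded by $Ce^{-c|\theta|^2}$, together with its derivatives up to order $d+2$. Integration by parts gives $|K_m(\zeta,\sigma)|\le C(1+|\zeta|)^{-d-2}$. Since $L_0(t_1,x')\le C\sqrt m(1+|\zeta'|)$, the $G_m$ are uniformly bounded.

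Lemma 2.1(ii) identifies every subsequential limit at real points. Montel's theorem and the identity theorem complete the proof. □

The second tool is a standard drift bound, in the manner of [20].

**Lemma 3.2** *Let $X_0,\dots,X_n$ be an adapted process with $X_0\le l<l'$, and let $\theta>0$ and $0<a_j\le1/\theta$. Suppose that, until the process first reaches $[l',\infty)$, we have $|X_{j+1}-X_j|\le a_j$, and that the conditional mean of $X_{j+1}-X_j$ is at most $-\theta a_j^2$ whenever $X_j>l$. Then the process reaches $[l',\infty)$ with probability at most $3(n+1)e^{-\theta(l'-l)}$.*

*Proof* Stop the process on reaching $[l',\infty)$. As $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\theta X}$ does not increase in a step from above $l$. In any other step, it increases by at most $e^{\theta l+1}$. Apply Markov's inequality at time $n$. □

From now on, we write capacities and weights in linear coordinates in which $A$ is the identity and $B$ is diagonal. Such coordinates exist because both matrices are positive definite. In them, $\operatorname{tr}\Sigma=\omega^*$, and the capacities lie in the lattice generated by $\mathcal W$. For large $n$, every state at which we use (4) satisfies $x\ge\bar w$ in the original coordinates.

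## 4 Regret Ratios of a Single Rollout

This section answers the first question.

**Theorem 4.1** *Assume (1), and let the Greedy Algorithm be calibrated.*

(i) *We have $\operatorname{Reg}(\pi_0)=(\omega^*+o(1))\sqrt n$ and*
$$\lim_{n\to\infty}\frac{\operatorname{Reg}(\pi_1)}{\operatorname{Reg}(\pi_0)}=\frac{\beta}{\beta+1}.$$

(ii) *The damped rollout algorithm with $\lambda_t=\min\{1,(t^{-1/2}\log^2n)^{1/\beta}\}$ has regret $O(\log^2n)$ if $\beta<1$, $O(\log^3n)$ if $\beta=1$, and $O(n^{1/2-1/(2\beta)}\log^{2/\beta}n)$ if $\beta>1$.*

*Proof* Let $\pi$ be either $\pi_1$, for which $\lambda_t\equiv1$, or the policy in (ii). Put $t_*=\lfloor\log^4n\rfloor$. In both cases, $\lambda_t=1$ for $t\le t_*$ and $\lambda_t^\beta\sqrt t\ge\log^2n$ for $t>t_*$. Let $x_t$ be the residual capacity under $\pi$, and let
$$y_t=(x_t-t\mu)/\sqrt t-z^*.$$

Fix a small $\rho>0$. For large $n$, $t>t_*$ and $|y_t|<\rho$, Lemma 3.1 with $m=t$ gives
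$$D_wL_0(t,x_t)=-w\cdot y_t+O(\rho^2).$$
If the weight $v$ is consumed, then $y_{t-1}-y_t=(\mu-v)/\sqrt t+O(1/t)$. For $\rho/2<|y_t|<\rho$, the conditional mean of $|y_{t-1}|-|y_t|$ is therefore at most
$$\frac1{\sqrt t}\sum_w\frac{w\cdot y_t}{|y_t|}F_w(\lambda_tD_wL_0)+\frac C{\rho t}\le-\frac{c(\lambda_t\rho)^\beta}{\sqrt t}+\frac C{\rho t}\le-\frac{c_\rho\log^2n}t.$$
Here we used (1), the smallness of $\rho$ and the fact that $\mathcal W$ spans $\mathbb R^d$.

By (2), $|y_n|\le\rho/2$. Apply Lemma 3.2 with increments bounded by $C/\sqrt t$ and with $\theta$ a small multiple of $\log^2n$. With probability at least $1-n^{-2}$, we have $|y_t|<\rho$ for all $t_*\le t\le n$.

Stop the process at the first value $\nu$ of $t$ for which $|y_t|\ge\rho$ or $t=t_*$. For $t_*\le t\le n$, let $\bar L_t=\mathbb EL_0(t\vee\nu,x_{t\vee\nu})$. Lemma 2.1 gives $0\le\bar L_t\le C\sqrt t$. Since $L_0=PL_0$ and $\delta=\lambda_tDL_0$,
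$$\lambda_t(\bar L_t-\bar L_{t-1})=\mathbb E\Big[\mathbf 1\{t>\nu\}\sum_w\delta_wF_w(\delta_w)\Big].$$
Moreover, $L^\pi(t_*,\cdot)=L_1(t_*,\cdot)\le L_0(t_*,\cdot)$. Hence (4) gives
$$L^\pi(n,b)=\sum_{t=t_*+1}^n\mathbb E\big[\mathbf 1\{t>\nu\}\ell(\delta)\big]+O(\log^2n).$$
Integration by parts and (1) show that, as $u\to0$ and $n\to\infty$,
$$\ell_w(u)=uF_w(u)-\int_0^uF_w(s)\,ds=\Big(\frac\beta{\beta+1}+o(1)\Big)uF_w(u).$$
Before stopping, $|\delta_w|\le C\rho$ and $\delta_wF_w(\delta_w)\ge0$. Combining the last three displays,
$$L^\pi(n,b)=\gamma\sum_{t=t_*+1}^n\lambda_t(\bar L_t-\bar L_{t-1})+O(\log^2n),\tag{5}$$
where $\gamma$ is arbitrarily close to $\beta/(\beta+1)$ if $\rho$ is small and $n$ is then large.

For the policy in (ii), $0\le\lambda_t-\lambda_{t+1}\le C\lambda_t/t$. Summation by parts bounds the sum in (5) by
$$C\lambda_n\sqrt n+C\sum_{t=t_*+1}^n\lambda_t/\sqrt t.$$
This gives the three bounds in (ii) for the loss, and hence for the regret. They also bound $L^*(n,b)$, so $L^*(n,b)=o(\sqrt n)$.

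For $\pi_1$, the sum in (5) equals $L_0(n,b)-O(\log^2n)$. By Lemma 2.1, $L_0(n,b)=(\omega^*+o(1))\sqrt n$. Since $\operatorname{Reg}(\pi)=L^\pi(n,b)-L^*(n,b)$, part (i) follows. □

Rollout is thus most effective when many items lie close to the threshold, because they allow the consumption rate to be corrected cheaply. Every ratio in $(0,1)$ occurs: take unit weights, $\tau^\circ=1/2$ and a profit density proportional to $|p-1/2|^{\beta-1}$ on $(0,1)$. In the worst case over distributions, no positive fraction of the regret is guaranteed to be removed.

## 5 Regret Ratios of Nested Rollouts

This section answers the second question in the smooth case.

**Theorem 5.1** *In the smooth case, let the Greedy Algorithm be calibrated. For every $\vartheta>0$ there is $C_\vartheta$ such that, for all large $n$ and all $k\ge0$,*
$$\big|\operatorname{Reg}(\pi_k)-2^{-k}\omega^*\sqrt n\big|\le\vartheta\,2^{-k}\sqrt n+C_\vartheta\log^7n .$$

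The following computation motivates the proof. Suppose that the $F_w$ are linear, that $U=PU$ and that $\delta=DU$. Then $\ell(\delta)=\frac12\sum_w\delta_wF_w(\delta_w)$, so
$$\ell(\delta)+P_\delta(U/2)=U/2 .$$
The function $U/2$ solves (4) and is again fixed by $P$, so the computation can be repeated.

We must control the nonlinearity of $F_w$ and the effect of distant states through a logarithmic number of repetitions. We construct very accurate local solutions of (4), show that the true losses agree with them up to additive constants, and then join the local estimates.

Fix a small $\rho>0$, and let $n$ be large in terms of $\rho$. Constants in this section do not depend on $\rho,n,m,k$ unless indicated. For an integer $m\le n$, put
$$M=\lceil\log^3n\rceil,\qquad N=\rho\sqrt m,\qquad\varepsilon_k=2^{-k}\rho .$$
We call $k\ge0$ *admissible at $m$* if
$$\frac{M^2}{\varepsilon_kN}\le\rho,\qquad\text{that is,}\qquad2^{-k}\rho^3\sqrt m\ge M^2.\tag{6}$$
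This implies $k\le\log n$ and $m\ge M^4$. We use the local coordinates
$$\xi=\frac{x-t\mu-z^*\sqrt m}N,\qquad\eta=\frac{m-t}{N^2}.$$
Let $Q(r)$ be the set of states with $|\xi|\le r$ and $0\le\eta\le r$.

### 5.1 Local Solutions of the Loss Recursion

For a real power series $f=\sum f_{\alpha j}\xi^\alpha\eta^j$, let
$$\|f\|=\sum|f_{\alpha j}|,\qquad\|f\|_\nabla=\sum_i\|\partial_{\xi_i}f\|=\sum|\alpha||f_{\alpha j}|.$$
The norm $\|\cdot\|$ is submultiplicative. Where all variables have modulus at most $3/4$, every derivative of $f$ of fixed order is $O(\|f\|)$.

Let $\mathcal P$ be the span of the monomials with $\alpha\ne0$ and $|\alpha|+j\le M$, and let $\Pi$ delete all other monomials. Then $\|\cdot\|_\nabla\ge\|\cdot\|$ on $\mathcal P$, and
$$|f(\xi,\eta)-f(0,\eta)-\Pi f(\xi,\eta)|\le2^{-M}\|f\|\qquad(|\xi|,|\eta|\le1/2).\tag{7}$$

Consuming the weight $v$ corresponds to the shift
$$\Theta_vf(\xi,\eta)=f\big(\xi+(\mu-v)/N,\ \eta+N^{-2}\big).$$
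Define $\Delta_w=N(\Theta_w-\Theta_0)$ and $H=N^2(\sum_vq_v\Theta_v-I)$. For $f\in\mathcal P$,
$$\|\Delta_wf+w\cdot\nabla f\|\le C\frac MN\|f\|_\nabla,\qquad\|Hf\|\le CM^2\|f\|,\tag{8}$$
where $\nabla$ acts on $\xi$. To see this, note that each partial derivative has norm at most $M$ on polynomials of degree at most $M$. Then expand $\Theta_v=\exp((\mu-v)\cdot\nabla/N+\partial_\eta/N^2)$, using $M/N\le\rho$ and $\sum_vq_v(\mu-v)=0$.

**Lemma 5.1** *For the admissible $k$, there are functions*
$$U_k(t,x)=\varepsilon_kN\,u_k(\xi,\eta)+\kappa_k(t),\qquad u_k\in\mathcal P,$$
*which are $O(n)$ on $Q(1/2)$ and have the following properties.*

(i) $\|u_k-|\xi|^2/2\|_\nabla\le C\rho$.

(ii) $\kappa_k(t)-\kappa_k(m)=-\varepsilon_kN(\omega^*\eta/2+O(\rho))$ *for* $0\le\eta\le1/2$.

(iii) *On $Q(1/3)$, we have $|L_0-U_0|\le n2^{-M}$ and, for $k\ge1$ and $\delta=DU_{k-1}$,*
$$|\ell(\delta)+P_\delta U_k-U_k|\le2^{-M}.$$

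*Proof* We begin with $k=0$. Let $\Gamma(\xi,\eta)=G_m(z^*+\rho\xi,1-\rho^2\eta)$. By Lemma 3.1 and Cauchy's estimates, the coefficient of $\xi^\alpha\eta^j$ in $\Gamma$ has modulus at most $C(C\rho)^{|\alpha|+2j}$. The coefficients with $|\alpha|+2j\le2$ converge to those of the limit function in that lemma. Hence
$$\Gamma=\omega^*+\rho^2\big(|\xi|^2/2-\omega^*\eta/2\big)+O(\rho^3)$$
in both $\|\cdot\|$ and $\|\cdot\|_\nabla$. Take $u_0=\rho^{-2}\Pi\Gamma$ and $\kappa_0(t)=\sqrt m\,\Gamma(0,\eta)$. Since $\varepsilon_0N=\rho^2\sqrt m$, properties (i) and (ii) hold. Property (iii) follows from (7), Lemma 3.1 and $m\ge M^4$.

Suppose now that $U_k$ has been constructed and that $k+1$ is admissible. Write $\varepsilon=\varepsilon_k$ and $u=u_k$. Assume that $a=\|u-|\xi|^2/2\|_\nabla$ is below a sufficiently small constant; we verify below that this persists. Put
$$\delta_w=D_wU_k=\varepsilon\Delta_wu,\qquad\Phi_w=\varepsilon^{-1}F_w(\delta_w).$$
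By (8), $\|\delta_w\|\le C\varepsilon$, so $\delta_w$ can be substituted in the power series of $F_w$ and $\ell_w$. This gives
$$\|\Phi_w+c_w\,w\cdot\xi\|\le C(a+\rho).\tag{9}$$

We look for $u_{k+1}=u+\varphi$ with $\varphi\in\mathcal P$. Then $D_wU_{k+1}=\delta_w/2+(\varepsilon/2)\Delta_w\varphi$, and direct substitution gives
$$\ell(\delta)+P_\delta U_{k+1}-U_{k+1}=\frac{\varepsilon^2}2(\Psi-\mathcal T\varphi)+\kappa_{k+1}(t-1)-\kappa_{k+1}(t),\tag{10}$$
where
$$\Psi=\varepsilon^{-2}\sum_w\big(2\ell_w(\delta_w)-\delta_wF_w(\delta_w)\big)+\frac{Hu}{\varepsilon N},\qquad\mathcal T\varphi=\sum_w\Phi_w\Delta_w\varphi-\frac{H\varphi}{\varepsilon N}.$$
The series $2\ell_w(s)-sF_w(s)$ has no terms of degree below three. Therefore
$$\|\Psi\|\le C\Big(\varepsilon+\frac{M^2}{\varepsilon N}\Big).$$

We compare $\mathcal T$ with the operator
$$\Lambda\varphi=\sum_wc_w(w\cdot\xi)(w\cdot\nabla\varphi)=\sum_iB_{ii}\,\xi_i\,\partial_{\xi_i}\varphi .$$
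As in Poincaré's method of normal forms, we use the fact that $\Lambda$ is diagonal on monomials: it multiplies $\xi^\alpha\eta^j$ by $\sum_iB_{ii}\alpha_i$. Thus it preserves $\mathcal P$, and $\|\Lambda\varphi\|\ge c\|\varphi\|_\nabla$. By (6), (8) and (9),
$$\|\mathcal T\varphi-\Lambda\varphi\|\le C(a+\rho)\|\varphi\|_\nabla .$$
Consequently $\|\Pi\mathcal T\varphi\|\ge c\|\varphi\|_\nabla$, and $\Pi\mathcal T$ is a bijection of the finite-dimensional space $\mathcal P$. Choose $\varphi$ with $\Pi\mathcal T\varphi=\Pi\Psi$. Then
$$\|u_{k+1}-u_k\|_\nabla\le C\Big(\varepsilon_k+\frac{M^2}{\varepsilon_kN}\Big).$$
Each of the two terms in parentheses forms a geometric sequence whose sum over the admissible $k$ is at most $2\rho$. This proves (i) with one constant for all $k$. For small $\rho$, it also justifies the assumption on $a$ at every step.

Let $\mathcal R=\Psi-\mathcal T\varphi$. Then $\Pi\mathcal R=0$ and $\|\mathcal R\|\le C\rho\le1$. Define
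$$\kappa_{k+1}(m)=0,\qquad\kappa_{k+1}(t)-\kappa_{k+1}(t-1)=\frac{\varepsilon^2}2\mathcal R(0,\eta).$$
Property (iii) follows from (7) and (10).

It remains to prove (ii). Fix $\eta\in[0,1/2]$. By (i), $|\nabla u-\xi|\le C\rho$ on the ball $|\xi|\le1/2$. So $u(\cdot,\eta)$ attains its minimum over this ball at an interior point $\xi_c$. At $(\xi_c,\eta)$, Taylor's formula and (i) give
$$\Delta_wu=O(1/N),\qquad Hu_{k+1}=\tfrac12\operatorname{tr}\Sigma+O(\rho)=\tfrac12\omega^*+O(\rho).$$
In particular, $\delta_w=O(\varepsilon/N)$ and $\Phi_w=O(1/N)$ there. By (7) and $\varepsilon\le\rho$,
$$\mathcal R(0,\eta)=\mathcal R(\xi_c,\eta)+O(2^{-M})=\frac{\omega^*/2+O(\rho)}{\varepsilon N}.$$
Summing the increments of $\kappa_{k+1}$ over $m-t=\eta N^2$ steps gives (ii). The bound $O(n)$ follows from (i), (ii) and the values of $\kappa_k(m)$. □

### 5.2 Comparison with the True Losses

Put $r_k=\frac13-\frac k{12\log n}$ and $r_k'=(r_k+r_{k+1})/2$. For admissible $k$, we have $1/4\le r_k\le1/3$. We first show that the chain governed by $U_k$ forgets its starting state before it leaves the region where $U_k$ is accurate.

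**Lemma 5.2** *Let $k+1$ be admissible and $\delta=DU_k$. Two copies of the chain $P_\delta$, started at any two states of $Q(r_{k+1})$, can be coupled so that they reach a common state without leaving $Q(r'_k)$, with probability at least $1-2^{-M}$.*

*Proof* Write $\varepsilon=\varepsilon_k$. By (9) and Lemma 5.1(i), for $|\xi|\le1/2$ and $0\le\eta\le1/2$,
$$\Phi_w=-c_w\,w\cdot\xi+O(\rho),\qquad\nabla\Phi_w=-c_ww+O(\rho).\tag{11}$$
A step changes $\xi$ by $O(1/N)$, with conditional mean
$$\frac\varepsilon N\sum_ww\Phi_w=\frac\varepsilon N\big(-B\xi+O(\rho)\big).$$
For $1/4\le|\xi|\le1/3$, the mean increment of $|\xi|$ is thus at most $-c\varepsilon/N+C/N^2$. The second term is negligible by (6). Apply Lemma 3.2 with $l=r_{k+1}$, $l'=r_k'$ and $\theta$ a small multiple of $\varepsilon N$. The probability that a given copy reaches $|\xi|\ge r_k'$ while $\eta\le r_k'$ is at most
$$3(n+1)\exp(-c\varepsilon N/\log n)=o(2^{-M}).\tag{12}$$

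Run the copy with larger $t$ alone until both have the same $t$. At least $cN^2/\log n$ steps then remain before $\eta$ exceeds $r'_k$. Call the pair *finished* once the copies meet or one of them reaches $|\xi|\ge r'_k$. Let $y$ be the difference of their capacities, and set $y=0$ once the pair is finished. We proceed in rounds of two phases.

In the first phase, both copies receive the same items. By (11), they decide differently with probability at most $C\varepsilon|y|/N$. Also by (11), the mean increment of their difference is $(\varepsilon/N)(-By+O(\rho|y|))$. The next value $y_+$ therefore satisfies
$$\mathbb E\big[|y_+|^2\mid\text{past}\big]\le|y|^2+\frac\varepsilon N\big(-2c|y|^2+C|y|\big)\le\Big(1-\frac{c\varepsilon}N\Big)|y|^2+\frac{C'\varepsilon}N.$$
Initially $|y|^2\le n$. After $\lceil C(N/\varepsilon)\log n\rceil$ steps, the mean of $|y|^2$ is at most a constant $C_1$. Hence $|y|^2\le2C_1$ with probability at least $1/2$.

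In the second phase, the copies receive independent items for $j_0$ steps. The constant $j_0$ is chosen so that every lattice vector with $|y|^2\le2C_1$ is a difference of two sums of $j_0$ elements of $\mathcal W\cup\{0\}$. Until the pair is finished, each of these elements is consumed with probability at least $c$ at each step.

Thus every round finishes the pair with conditional probability at least a positive constant. There is time for $c\varepsilon N/\log^2n\ge cM^2/\log^2n$ rounds. The probability that the pair is not finished is $o(2^{-M})$. Together with (12), this proves the lemma. □

We write $\operatorname{osc}_Qf=\max_Qf-\min_Qf$.

**Lemma 5.3** *If $k$ is admissible at $m$, then*
$$\operatorname{osc}_{Q(1/4)}\big(L_k-2^{-k}L_0\big)\le C\,2^{-k}\rho^3\sqrt m .$$

*Proof* Let $e_k=\operatorname{osc}_{Q(r_k)}(L_k-U_k)$. We prove by induction that
$$e_k\le n^{3k+2}2^{-M}.\tag{13}$$
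The right side tends to $0$ uniformly for $k\le\log n$. The case $k=0$ follows from Lemma 5.1(iii).

Let $k+1$ be admissible and $\delta=DU_k$. All successors of a state of $Q(r_k')$ lie in $Q(r_k)$. Hence, on $Q(r'_k)$, the true thresholds $D_wL_k$ of $\pi_{k+1}$ differ from $\delta_w$ by at most $e_k$. The functions $F_w$ and $\ell_w$ are Lipschitz near $0$, and $L_{k+1}=O(n)$. So (4) gives
$$L_{k+1}=\ell(\delta)+P_\delta L_{k+1}+O(ne_k)\qquad\text{on }Q(r'_k).$$
By Lemma 5.1, the function $\mathcal E=L_{k+1}-U_{k+1}$ satisfies
$$|\mathcal E-P_\delta\mathcal E|\le Cne_k+2^{-M}\ \text{ on }Q(r_k'),\qquad|\mathcal E|\le Cn\ \text{ on }Q(r_k).$$
Start the coupling of Lemma 5.2 from two states of $Q(r_{k+1})$. Stop when the copies meet or one leaves $Q(r_k')$. Each copy makes at most $n$ steps, and the terminal values of $\mathcal E$ agree with probability at least $1-2^{-M}$. Optional stopping gives
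$$e_{k+1}\le2n(Cne_k+2^{-M})+Cn2^{-M},$$
which proves (13).

By Lemma 5.1(i) and (ii), the oscillation of $U_k-2^{-k}U_0$ on $Q(1/4)$ is at most $C\rho\varepsilon_kN=C2^{-k}\rho^3\sqrt m$. The errors $e_k$ and $e_0$ are absorbed in this bound by (6). □

### 5.3 The Regret over the Whole Horizon

*Proof of Theorem 5.1* Let $m_0=n$ and $m_{i+1}=m_i-\lfloor\rho^2m_i/4\rfloor$. Stop at the first index $I$ such that $0$ is not admissible at $m_I$. Then
$$I\le C\rho^{-2}\log n,\qquad\sum_{i<I}\rho^2\sqrt{m_i}\le C\sqrt n.\tag{14}$$
Let $x_0=b$ and, for $i\ge1$, let $x_i$ be a lattice point nearest to $m_i\mu+z^*\sqrt{m_i}$. Write $L_k[i]=L_k(m_i,x_i)$. By Lemma 2.1, $L_0[i]\le C\sqrt{m_i}$.

For $i<I$, use the local coordinates with $m=m_i$. The states $(m_i,x_i)$ and $(m_{i+1},x_{i+1})$ both have $\xi=O(\rho)$; for $i=0$, this uses (2). Hence both lie in $Q(1/4)$. For $k$ admissible at $m_i$, Lemma 5.3 gives
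$$L_k[i]-L_k[i+1]=2^{-k}\big(L_0[i]-L_0[i+1]\big)+O\big(2^{-k}\rho^3\sqrt{m_i}\big).\tag{15}$$

We first bound the loss at the deepest admissible level. Let $k_i$ be the largest admissible $k$ at $m_i$, and put $k_I=0$. The sequence $k_i$ is nonincreasing, and $2^{-k_i}\sqrt{m_i}\le2M^2/\rho^3$ for all $i\le I$. By (15) and (3),
$$L_{k_i}[i]\le L_{k_i}[i+1]+CM^2/\rho^3\le L_{k_{i+1}}[i+1]+CM^2/\rho^3.$$
Also $L_0[I]\le CM^2/\rho^3$. By (14), it follows that
$$L_{k_i}[i]\le C_\rho\log^7n\qquad(0\le i\le I).\tag{16}$$

Now take any $k\ge0$, and let $j\le I$ be the first index such that $k$ is not admissible at $m_j$. Then $k\ge k_j$, so (3) and (16) give $0\le L_k[j]\le C_\rho\log^7n$. Moreover, $0\le2^{-k}L_0[j]\le CM^2/\rho^3$. Summing (15) over $i<j$ and using (14),
$$\big|L_k(n,b)-2^{-k}L_0(n,b)\big|\le C\rho\,2^{-k}\sqrt n+C_\rho\log^7n .$$
Finally, $L_0(n,b)=(\omega^*+o(1))\sqrt n$ by Lemma 2.1, and $0\le L^*(n,b)\le C\log^3n$ by the proof of Theorem 4.1. Choosing $\rho$ small in terms of $\vartheta$ completes the proof. □

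**Corollary 5.1** *In the smooth case, let $b=n\mu(\tau^\circ)+O(\sqrt n)$. Let the base policy be the Greedy Algorithm with a best fixed threshold, up to $o(\sqrt n)$ in expected profit.*

(i) *Uniformly for $0\le k\le\frac12\log_2n-8\log_2\log n$,*
$$\operatorname{Reg}(\pi_k)=(1+o(1))\,2^{-k}\operatorname{Reg}(\pi_0).$$

(ii) *If $\log^8n\le R_n\le\sqrt n$, the least $k$ with $\operatorname{Reg}(\pi_k)\le R_n$ is $\log_2(\sqrt n/R_n)+O(1)$.*

*Proof* The base policy is calibrated by Lemma 2.2, so Theorem 5.1 applies. In (i), its additive term is $o(2^{-k}\sqrt n)$, and $\vartheta$ is arbitrary. In (ii), take $\vartheta=\omega^*/2$ and note that the additive term is $o(R_n)$. □

As an example, take unit weights, profits uniform on $(0,1)$ and $b=\lfloor n/2\rfloor$. Then $\omega^*$ is $3/8$ times the standard normal density at its $1/3$ quantile, that is, $\omega^*\approx0.136$. The best fixed threshold and its first three nested rollouts have asymptotic regrets of about $0.136\sqrt n$, $0.068\sqrt n$, $0.034\sqrt n$ and $0.017\sqrt n$.

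For $d=1$, all the results also hold for the on-line form of the Improved Greedy Algorithm of [6], which accepts every item with $p>\tau w$ that fits. Indeed, it acts as $\pi_0$ while $x\ge\bar w$, and its value differs from that of $\pi_0$ by $O(1)$ in every state. Lemmas 2.1 and 2.2 therefore carry over, and the remaining proofs are unchanged.

## 6 Conclusions

For the dynamic and stochastic knapsack problem with a calibrated greedy base policy, we have determined the asymptotic gain of a complete rollout. Under assumption (1), it removes a fraction $1/(\beta+1)$ of the regret, which depends only on how many items lie near the threshold. In the smooth case, every level of nesting removes one half, so about $\frac12\log_2n$ policy improvement steps are needed to reach polylogarithmic regret. One damped step reaches it as well. The value function of the base policy thus already contains enough information for near-optimal control, and ordinary rollout reacts to it too strongly.

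We have not treated uncalibrated thresholds, values estimated by simulation, or nested rollouts outside the smooth case. For the last of these, we conjecture that under (1) and (2) the regret ratio at each fixed depth $k$ tends to $(\beta/(\beta+1))^k$.
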